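\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\begin{document}

\title{Pair-Wise Balanced Gradient Codes Are Minimax Optimal Against Adversarial Stragglers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the asymptotically exact minimax error of \textit{approximate gradient coding} under adversarial stragglers. Each of $n$ devices processes a fraction $d/n$ of the data and sends one linear message, and an adversary silences a fraction $p$ of the devices. We prove that the smallest achievable normalized squared error tends to $p/(p+d(1-p))$. Pair-wise balanced codes attain this value with a plain sum as the decoder, so other coefficients, finer splitting of the data and optimal decoding give no asymptotic gain. We also treat messages whose length is a fraction $\rho$ of the gradient length. The limit is then $p/(p+d\rho(1-p))$ whenever $d\rho$ is a positive integer or a rational number in $[2,d-2]$, and it is attained by a new pair-wise \underline{ba}lanced \underline{pro}jection code (BAPRO). The converse is non-asymptotic, and the stragglers that realize it can be found in polynomial time.
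\end{abstract}

\section{Introduction}
When a model is trained on many devices, each iteration needs the sum of the gradients of all data subsets. Slow or silent devices, called stragglers, delay this sum. Gradient coding (GC) stores each subset on $d$ devices and lets each device send a linear combination of its gradients. Exact recovery with $s$ stragglers requires $d\ge s+1$ \cite{tandon}, and $d\ge s+1/\rho$ if the messages are shortened by a factor $1/\rho$ \cite{yeabbe}. This is too costly when $s$ is a constant fraction $p$ of the $n$ devices. Approximate GC keeps $d$ small and accepts an error \cite{raviv,charles}. Its basic question is how small that error can be.

For random stragglers, the error can decay exponentially in $d$ \cite{wang,glasgow}. This gain comes from a decoder that adapts to the straggler set, since unbiased decoders with fixed coefficients have error at least $p/(d(1-p))$ \cite{glasgow}. Stochastic gradient coding \cite{bitar} uses a fixed decoder together with a pair-wise balanced data allocation. Li and Skoglund \cite{goco} combined this code with gossip and thereby removed the server altogether. Their method relies on the fact that the encoded gradients only have to be added up.

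For adversarial stragglers, the optimum has, to our knowledge, remained unknown. With $m=n$ subsets, Raviv et al.\ \cite{raviv} obtain error at most $4p/(d(1-p))$ from Ramanujan graphs and prove the lower bound $\lfloor s/d\rfloor/n\approx p/d$. Their argument counts subsets that lose all their copies. It gives only $\lfloor s/d\rfloor/m$ in general, and for large $m$ the fraction of lost subsets can be kept below $p^d$. Kadhe et al.\ \cite{kadhe} obtain error close to $p/(p+d(1-p))$ from balanced incomplete block designs (BIBDs). Later codes were built to imitate this performance \cite{sakorikar}, but it was not known to be optimal. For shortened messages, Munim and Ramamoorthy \cite{munim} recently described the design of approximate codes as an open problem and gave constructions with error bounds. We know of no matching upper and lower bounds in that setting.

This paper settles both questions for $s\gg d$ by showing that the decoder-free scheme behind \cite{bitar,goco} is the right one in the worst case. First, we impose pair-wise balance on devices rather than on subsets, and we balance the transmitted subspaces in the same way. The resulting pair-wise \underline{ba}lanced \underline{pro}jection code (BAPRO) has limiting error $p/(p+d\rho(1-p))$. For $\rho=1$ this is the known performance of block designs, and the construction is new for $\rho<1$. Second, and this is the main contribution, we prove that no linear code does better. The proof uses the error curve of a balanced code as an invariant: in any code, one can silence all remaining holders of some subset and stay on or above that curve.

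\section{System Model}
\label{model}
There are $n$ devices and $m$ data subsets with gradients $\mathbf g_1,\dots,\mathbf g_m\in\mathbb R^w$. Subset $k$ is stored on a set $\mathcal H_k\subseteq[n]$ of devices, its \textit{holders}. In an $(n,d,\rho)$ \textit{code}, with $0<\rho\le1$, every device holds at most $dm/n$ subsets. Device $i$ sends
\begin{align}
\mathbf y_i=\sum_{k=1}^m\mathbf B_{i,k}\mathbf g_k,\qquad \mathbf B_{i,k}=\mathbf 0\ \text{ for } i\notin\mathcal H_k,
\end{align}
where $\mathbf y_i$ has at most $\rho w$ entries. The real matrices $\mathbf B_{i,k}$ are otherwise arbitrary.

If the set $\R\subseteq[n]$ responds, $\sum_k\mathbf g_k$ is estimated by $\sum_{i\in\R}\mathbf A_i\mathbf y_i$, where the matrices $\mathbf A_i$ may depend on $\R$. The error under optimal decoding is
\begin{align}
\label{error}
e(\R)=\min_{\{\mathbf A_i\}}\frac1{mw}\sum_{k=1}^m\Big\|\mathbf I-\sum_{i\in\R}\mathbf A_i\mathbf B_{i,k}\Big\|_F^2\in[0,1].
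\end{align}
This is the normalized mean squared error for independent standard Gaussian gradients. For $w=\rho=1$ it is the usual error of \cite{raviv,charles,kadhe,glasgow}, divided by $m$ where needed. In that case the same scalar code is applied to every coordinate of a longer gradient. Removing devices from $\R$ never decreases $e(\R)$.

For a given code and $0\le s<n$, we define
\begin{align}
e_s=\max_{|\R|=n-s}e(\R),\qquad \chi_s=\frac{e_s}{1-e_s}\in[0,\infty].
\end{align}
Let $e_s^*$ and $\chi_s^*$ be their infima over all $(n,d,\rho)$ codes, with any $m$ and $w$. Our aim is to determine these quantities. We write
\begin{align}
p=\frac sn,\qquad \kappa=d\rho,\qquad F(\R)=\frac1{1-e(\R)},
\end{align}
with the convention $1/0=\infty$. In particular, $F(\emptyset)=\infty$.

\section{The Proposed Method}
\label{method}
Let $h=\lceil n/d\rceil$. We add $dh-n\le d-1$ fictitious devices that never respond, and arrange all devices in $d$ groups of size $h$. A device is named by a pair $(j,a)\in[d]\times\mathbb Z_h$. Subset $k$ is stored on one device $(j,a_j(k))$ of each group $j$, and each device receives $m/h\le dm/n$ subsets.

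The allocation is pair-wise balanced if any two devices of different groups share $m/h^2$ subsets. This is the condition of \cite{bitar,goco} with the roles of devices and subsets exchanged. It holds if $(a_1(k),\dots,a_d(k))$ runs over all of $\mathbb Z_h^d$. If $h\ge d$ is prime, it also holds for $k=(u,v)\in\mathbb Z_h^2$ and $a_j(k)=u+jv$.

Next, group $j$ is given an orthogonal projection matrix $\bPi_j\in\mathbb R^{w\times w}$. We require, for some $c\ge0$ and all $j\ne j'$,
\begin{align}
\label{frame}
\sum_{j=1}^d\bPi_j=\kappa\mathbf I,\quad \tr\bPi_j=\rho w,\quad \tr(\bPi_j\bPi_{j'})=cw.
\end{align}
Such families are known as equi-distance tight fusion frames, and were used against erasures in \cite{kutyniok}. For $\rho=1$ we take $\bPi_j=\mathbf I$ in any dimension. Write $\bPi_j=\mathbf U_j\mathbf U_j^T$ with $\mathbf U_j\in\mathbb R^{w\times\rho w}$. Device $(j,a)$ sends
\begin{align}
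\label{encode}
\mathbf y_{j,a}=\frac1\kappa\,\mathbf U_j^T\sum_{k:\,a_j(k)=a}\mathbf g_k,
\end{align}
and the estimate is
\begin{align}
\label{decode}
\hat{\mathbf g}=\gamma\sum_{(j,a)\in\R}\mathbf U_j\mathbf y_{j,a}.
\end{align}
The scalar $\gamma$, given in Lemma~\ref{lem:error}, depends on the number of stragglers but not on their identities. For $\rho=1$, (\ref{encode}) is the encoding rule of \cite{goco} and (\ref{decode}) is a rescaled average. The responding devices can then compute it by gossip, provided that they remain connected.

\section{Theoretical Analysis}
\label{analysis}
We first give two definitions and a standing assumption. The symbols $\mathbb E_k$ and $\mathbb E_a$ denote uniform averages over $[m]$ and $\mathbb Z_h$.

\begin{definition}
(Balanced allocation). An allocation as in Section~\ref{method} is $\eta$-balanced if, for all $f_1,\dots,f_d:\mathbb Z_h\to\mathbb R$ of zero mean,
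\begin{align}
\label{balanced}
\mathbb E_k\Big(\sum_{j=1}^df_j(a_j(k))\Big)^2\le(1+\eta)\sum_{j=1}^d\mathbb E_af_j(a)^2.
\end{align}
\end{definition}
A pair-wise balanced allocation is $0$-balanced, because all cross terms vanish.

\begin{definition}
(Admissible value). The number $\kappa$ is admissible if, in some finite dimension, $\kappa\mathbf I$ is a sum of $d$ real orthogonal projection matrices.
\end{definition}

\begin{assumption}
\label{assume}
The load $d$ is an integer with $1\le d<n$, and $\kappa=d\rho\ge1$.
\end{assumption}

This assumption is in force everywhere except in Remark~\ref{rem:other}. The first three lemmas concern BAPRO.

\begin{lemma}
\label{lem:alloc}
For every $\eta\in(0,1]$, there is an $\eta$-balanced allocation with $m=h\lceil3d\eta^{-2}\ln n\rceil=O(\eta^{-2}n\log n)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:alloc}.
\end{proof}

\begin{lemma}
\label{lem:frame}
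Every integer in $[1,d]$ and every rational number in $[2,d-2]$ is admissible. If $\kappa$ is admissible, then (\ref{frame}) has a solution whenever $w$ is a multiple of a number depending only on $d$ and $\kappa$.
\end{lemma}
\begin{proof}
The admissible values are known from \cite{krs}. Appendix~\ref{app:frame} gives a direct proof of what we need.
\end{proof}

\begin{lemma}
\label{lem:error}
Suppose that the allocation is $\eta$-balanced and that (\ref{frame}) holds. Put
\begin{align}
q=\frac{n-s}{dh},\quad \bar\chi=(1+\eta)\frac{1-q}{\kappa q},\quad \gamma=\frac1{q(1+\bar\chi)}.
\end{align}
For every $\R$ of size $n-s$, the decoder (\ref{decode}) has error at most $\bar\chi/(1+\bar\chi)$. In particular,
\begin{align}
\chi_s\le(1+\eta)\frac{s+d-1}{\kappa(n-s)}.
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:error}.
\end{proof}

The fourth lemma applies to every code and is the core of the converse.

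\begin{lemma}
\label{lem:step}
Fix an $(n,d,\rho)$ code and a set $\R$ of $r$ devices with $F=F(\R)<\infty$. Put $d_k=|\R\cap\mathcal H_k|$. Let $\lambda>0$ and $0<b\le r$ satisfy one of the following conditions:
\begin{enumerate}
\item[(a)] $b=r$, $\ \lambda\rho\le n/d$, and $\lambda(\rho-1/r)\le n/d-F$;
\item[(b)] $\lambda\rho\le n/d-Fr/b$.
\end{enumerate}
Then some subset $k$ satisfies $1\le d_k\le b$ and
\begin{align}
\label{step}
F(\R\setminus\mathcal H_k)\ge F+\lambda\Big(\frac1{r-d_k}-\frac1r\Big).
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Let $0<s<n$ and $\xi=\frac n{n-s}\sqrt{d/s}<1$. Every $(n,d,\rho)$ code satisfies
\begin{align}
\label{lower}
\chi_s\ge(1-\xi)^2\frac p{d\rho(1-p)}.
\end{align}
If $d\rho$ is admissible, then BAPRO with a pair-wise balanced allocation satisfies
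\begin{align}
\label{upper}
\chi_s\le(1+\xi^2)\frac p{d\rho(1-p)},
\end{align}
and hence, with an absolute implied constant,
\begin{align}
\label{limit}
e_s^*=\big(1+O(\xi)\big)\,\frac p{p+d\rho(1-p)}.
\end{align}
\end{theorem}

\begin{proof}
The bound (\ref{upper}) follows from Lemmas~\ref{lem:frame} and~\ref{lem:error} with $\eta=0$, since $d/s\le\xi^2$.

For (\ref{lower}), fix a code and set
\begin{align}
\lambda=(1-\xi)\frac n\kappa,\qquad b=\frac{\xi s(n-s)}n.
\end{align}
We shrink a set $\R$, of size $r$, while maintaining
\begin{align}
\label{inv}
r\ge n-s,\qquad F(\R)\ge1+\lambda\Big(\frac1r-\frac1n\Big).
\end{align}
This holds initially for $\R=[n]$. Since $r\ge n-s$, monotonicity gives $\chi_s\ge F(\R)-1$ at every stage.

Suppose that $F(\R)<n/(n-s)$ and $r\ge n-s+b$. Then $b\le r$ and
\begin{align}
\frac{F(\R)\,r}b\le\frac{n^3}{\xi s(n-s)^2}=\xi\,\frac nd=\frac nd-\lambda\rho.
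\end{align}
Thus condition (b) of Lemma~\ref{lem:step} holds. We replace $\R$ by the set $\R\setminus\mathcal H_k$ that the lemma provides. This removes between $1$ and $b$ devices and preserves (\ref{inv}).

The process therefore ends in one of two ways. If $F(\R)\ge n/(n-s)$, then $\chi_s\ge p/(1-p)$, which implies (\ref{lower}) because $\kappa\ge1$. Otherwise $r<n-s+b$, and (\ref{inv}) gives
\begin{align}
\chi_s&\ge\frac{\lambda(s-b)}{n(n-s+b)}
=\frac{(1-\xi)p}{\kappa(1-p)}\cdot\frac{1-\xi(1-p)}{1+\xi p}.
\end{align}
The last fraction is at least $1-\xi$, which proves (\ref{lower}).

Finally, $x\mapsto x/(1+x)$ is increasing and concave and vanishes at $0$. The factors $(1-\xi)^2$ and $1+\xi^2$ therefore carry over from $\chi_s^*$ to $e_s^*$, which gives (\ref{limit}).
\end{proof}

\begin{remark}
We have $\xi\to0$ whenever $s/d\to\infty$ and $p$ stays bounded away from $1$. The load $d$ may be fixed or growing. For full-length messages, $d\rho=d$ is always admissible. By Lemmas~\ref{lem:alloc} and~\ref{lem:error}, $O(\eta^{-2}n\log n)$ subsets suffice to come within a factor $1+\eta$ of (\ref{upper}).
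\end{remark}

Theorem~\ref{thm:main} allows some subsets to have far more than $d$ holders. If the number of holders is bounded, a sharper comparison holds at finite $n$. Define
\begin{align}
\label{psi}
\psi(s)=\frac{(n-d)\,s}{d\,(n\rho-1)(n-s)}.
\end{align}

\begin{theorem}
\label{thm:finite}
Consider an $(n,d,\rho)$ code in which every subset has at most $D\ge1$ holders. If $s\ge D-1$ and $(n-s)\rho\ge1$, then
\begin{align}
\label{finite}
\chi_s\ge\psi(s-D+1).
\end{align}
\end{theorem}

\begin{proof}
Let $\Lambda=\frac{n(n-d)}{d(n\rho-1)}>0$. Since $d\rho\ge1$, we have $\Lambda\rho\le n/d$. Consider the decreasing function
\begin{align}
\Psi(r)=1+\psi(n-r)=\frac nd-\Lambda\Big(\rho-\frac1r\Big).
\end{align}
It satisfies $\Psi(n)=1$, and $\Psi(r)\le n/d$ for $r\ge n-s$. Starting from $\R=[n]$, we maintain $r\ge n-s$ and $F(\R)\ge\Psi(r)$.

If $F(\R)\ge n/d$ or $r\le n-s+D-1$, then $F(\R)\ge\Psi(n-s+D-1)$, and (\ref{finite}) follows. Otherwise $r>1/\rho$, and we put
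\begin{align}
\lambda=\frac{n/d-F(\R)}{\rho-1/r}.
\end{align}
The invariant gives $0<\lambda\le\Lambda$, so condition (a) of Lemma~\ref{lem:step} holds. We obtain a set $\R'=\R\setminus\mathcal H_k$ whose size $r'$ satisfies $n-s\le r-D\le r'<r$, and
\begin{align}
F(\R')&\ge F(\R)+\lambda\Big(\frac1{r'}-\frac1r\Big)\nonumber\\
&=\frac nd-\lambda\Big(\rho-\frac1{r'}\Big)\ge\Psi(r').
\end{align}
The last step uses $\rho\ge1/r'$. The invariant is preserved and $r$ decreases, so the process ends.
\end{proof}

\begin{remark}
\label{rem:bibd}
Let $\rho=1$ and $D=d$. In a BIBD code \cite{kadhe}, each subset has $d$ holders and all pairs of devices share equally many subsets. For every $\R$ of size $n-s$, the number of responding holders of a uniform subset has mean $d(1-p)$ and variance $dp(1-p)\frac{n-d}{n-1}$. The best rescaled sum therefore gives $\chi_s\le\psi(s)$. By Theorem~\ref{thm:finite}, no code with at most $d$ holders per subset keeps this error with $s+d$ stragglers. The shift $d-1$ in (\ref{finite}) cannot be reduced, since the exact codes of \cite{tandon} have $\chi_{d-1}=0$.
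\end{remark}

\begin{remark}
Selecting the most harmful stragglers is NP-hard in the formulation of \cite{charles}, which raises the hope that some codes resist efficient adversaries. However, each step in the proofs above only tests (\ref{step}) for $m$ subsets. The stragglers that realize (\ref{lower}) and (\ref{finite}) are thus found by solving $O(sm)$ least-squares problems.
\end{remark}

\begin{remark}
\label{rem:other}
If $\kappa\ge1$ is not admissible, we can use BAPRO with $\lfloor\kappa\rfloor$ in place of $\kappa$, which loses a factor below $2$. If $\kappa<1$, the problem is elementary. The matrix $\sum_{i\in\R}\mathbf A_i\mathbf B_{i,k}$ has rank at most $|\R\cap\mathcal H_k|\rho w$, so $e_s\ge1-\kappa(1-p)$. For $d\mid n$ and rational $\rho$, equality is reached by giving the groups disjoint blocks of coordinates.
\end{remark}

Redundant allocations are also used against devices that lie \cite{cra}. For a scalar gradient, our results give the optimal error in that setting too, even for nonlinear decoders. For $\mathbf z\in\mathbb R^m$, write $\bar z=\mathbb E_kz_k$ and $\var\mathbf z=\mathbb E_k(z_k-\bar z)^2$.

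\begin{corollary}
\label{cor}
Let $w=\rho=1$ and $\var\mathbf g\le\zeta^2$ for a known $\zeta>0$. Suppose that $s$ devices are silent and at most $t$ others send arbitrary values, where $s+2t<n$. For any code, the least worst-case squared error in estimating $\bar g$, over all decoders, is $\zeta^2\chi_{s+2t}$. Its infimum over codes is
\begin{align}
(1+o(1))\,\frac{\zeta^2(s+2t)}{d\,(n-s-2t)}
\end{align}
when $(s+2t)/d\to\infty$ and $(s+2t)/n$ stays bounded away from $1$.
\end{corollary}

\begin{proof}
Call $\mathbf z$ invisible to $\R$ if $\sum_kB_{i,k}z_k=0$ for all $i\in\R$. Such a vector is orthogonal to the encoding rows of $\R$, so $\bar z^2\le e(\R)\,\mathbb E_kz_k^2$. Equality holds for the least-squares residual in (\ref{error}). Hence the supremum of $\bar z^2$ over invisible $\mathbf z$ with $\var\mathbf z\le1$ is $e(\R)/(1-e(\R))$.

We now use the standard relation between errors and erasures. Take such a $\mathbf z$ with $|\R|=n-s-2t$. Split the other devices into $s$ silent ones and two sets of size $t$. Under $\mathbf g=\zeta\mathbf z$, the first set sends its messages for $-\zeta\mathbf z$. Under $\mathbf g=-\zeta\mathbf z$, the second set sends its messages for $\zeta\mathbf z$. The received values coincide, so one of the two squared errors is at least $\zeta^2\bar z^2$.

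Conversely, two gradient vectors consistent with the same received values differ by $2\zeta\mathbf z$, where $\var\mathbf z\le1$ and $\mathbf z$ is invisible to at least $n-s-2t$ devices. The midpoint of the range of consistent means thus has squared error at most $\zeta^2\chi_{s+2t}$. The last claim follows from (\ref{lower}) and (\ref{upper}), since BAPRO allows $w=1$ when $\rho=1$.
\end{proof}

Further training iterations with the same code do not remove this error. For the losses $\frac12(x\mp\zeta z_k)^2$, the encoded gradients of $\R$ are the same for both signs at every $x$, while the minimizers are $\pm\zeta\bar z$.

\section{Numerical Examples}
The values in this section are evaluations of the formulas above, not simulations. Table~\ref{tab} uses the parameters of the projective plane of order $31$, namely $n=993$, $d=D=32$ and $\rho=1$. The bound of \cite{raviv} assumes $m=n$. It is the better bound when $s$ is a small multiple of $d$, but it is off by a factor of more than $3$ at $s=750$. Theorem~\ref{thm:finite} holds for every $m$ and is within $16\%$ of the error of the design in the last three columns.

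\begin{table}[h]
\centering
\caption{Worst-case error $e_s$ for $n=993$ and $d=32$}
\label{tab}
\begin{tabular}{lcccc}
\hline
Stragglers $s$ & 100 & 250 & 500 & 750\\
\hline
Lower bound of \cite{raviv} & 0.0030 & 0.0070 & 0.0151 & 0.0232\\
Theorem~\ref{thm:finite} & 0.0023 & 0.0085 & 0.0264 & 0.0736\\
BIBD code \cite{kadhe} & 0.0034 & 0.0101 & 0.0298 & 0.0855\\
\hline
\end{tabular}
\end{table}

For shortened messages, take $d=10$, $\rho=1/4$ and $p=0.2$. Then $\kappa=5/2$ is admissible, and the minimax error tends to $1/11$ as $n\to\infty$. With full-length messages it tends to $1/41$.

\section{Conclusions}
We determined the minimax error of linear approximate GC under adversarial stragglers, including its leading constant, when $s\gg d$ and $p$ is bounded away from $1$. Load and message length enter only through their product, and a pair-wise balanced code with a plain sum as its decoder is asymptotically optimal. The exact constant remains open when $s=O(d)$, when $d\rho>1$ is not admissible, and when $d$ is bounded and $m$ is restricted to equal $n$. Nonlinear encoders and schemes that react to the straggler set within an iteration are outside our model.

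\appendices

\section{Proof of Lemma \ref{lem:alloc}}
\label{app:alloc}
We use the matrix Chernoff bound \cite[Theorem 1.1]{tropp} in the following form. Let $\mathbf X_1,\dots,\mathbf X_L$ be independent positive semidefinite Hermitian $d\times d$ matrices with mean $\mathbf I$ and spectral norm at most $d$. Then, for $0<\eta\le1$,
\begin{align}
\label{chernoff}
\Pr\Big(\Big\|\frac1L\sum_{l=1}^L\mathbf X_l\Big\|_2\ge1+\eta\Big)\le d\exp\Big(-\frac{\eta^2L}{3d}\Big).
\end{align}

Let $L=\lceil3d\eta^{-2}\ln n\rceil$, and draw independent uniform shifts $\sigma_{l,j}\in\mathbb Z_h$ for $l\in[L]$ and $j\in[d]$. Index the subsets by $k=(u,l)\in\mathbb Z_h\times[L]$, and set $a_j(k)=u+\sigma_{l,j}$. Each device holds exactly $L=m/h$ subsets.

Let $\omega$ be a primitive $h$-th root of unity. For $\nu\in\mathbb Z_h\setminus\{0\}$, put $\mathbf v_l=(\omega^{-\nu\sigma_{l,j}})_{j\in[d]}$. The matrices $\mathbf v_l\mathbf v_l^*$ are independent and have mean $\mathbf I$ and norm $d$. By (\ref{chernoff}), the probability that their average has norm at least $1+\eta$ for some $\nu\ne0$ is at most $(h-1)d/n<1$. Fix shifts for which this does not happen.

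Expand the zero-mean functions as $f_j(a)=\sum_{\nu\ne0}\hat f_j(\nu)\omega^{\nu a}$. By Parseval's identity in $u$, the left side of (\ref{balanced}) equals
\begin{align}
\sum_{\nu\ne0}\frac1L\sum_{l=1}^L\Big|\sum_{j}\hat f_j(\nu)\omega^{\nu\sigma_{l,j}}\Big|^2
\le(1+\eta)\sum_{\nu\ne0}\sum_j|\hat f_j(\nu)|^2.
\end{align}
The right side is that of (\ref{balanced}), again by Parseval's identity.

\section{Proof of Lemma \ref{lem:frame}}
\label{app:frame}
An integer $\kappa\in[1,d]$ is obtained from $\kappa$ identity matrices and $d-\kappa$ zero matrices.

Now let $\kappa\in(2,d-2)$ be rational with fractional part $\theta\in(0,1)$. We use $2\times2$ blocks as in the spectral tetris construction \cite{casazza}. Choose an even $w_0\ge4$ with $w_0\theta\in\mathbb Z$, and index the standard basis vectors $\mathbf e_t$ by $t\in\mathbb Z_{w_0}$. The numbers
\begin{align}
x_t=t\theta-\lfloor t\theta\rfloor,\qquad c_t=\lfloor t\theta\rfloor-\lfloor(t-1)\theta\rfloor\in\{0,1\}
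\end{align}
are well defined on $\mathbb Z_{w_0}$. Consider the unit vectors
\begin{align}
\mathbf v_t^{\pm}=\sqrt{x_t/2}\,\mathbf e_t\pm\sqrt{1-x_t/2}\,\mathbf e_{t+1}.
\end{align}
For a fixed sign and a fixed parity of $t$, these vectors have disjoint supports, so their outer products sum to a projection. This gives four projections, and $\mathrm{diag}(c_t)$ is a fifth. In the sum of the five, the off-diagonal entries cancel, and the $t$-th diagonal entry is
\begin{align}
x_t+(2-x_{t-1})+c_t=2+\theta.
\end{align}
Adding $\lfloor\kappa\rfloor-2\le d-5$ identity matrices and enough zero matrices shows that $\kappa$ is admissible.

Finally, let $\mathbf Q_1,\dots,\mathbf Q_d$ be projections with sum $\kappa\mathbf I$. Set $\bPi_j=\bigoplus_\pi\mathbf Q_{\pi(j)}$, where $\pi$ runs over all permutations of $[d]$. These matrices sum to $\kappa\mathbf I$. By symmetry their traces are equal, and hence equal to $\kappa w/d=\rho w$. Also $\tr(\bPi_j\bPi_{j'})=\|\bPi_j\bPi_{j'}\|_F^2\ge0$ is the same for all $j\ne j'$. This proves (\ref{frame}) in one dimension $w$, and direct sums give all its multiples.

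\section{Proof of Lemma \ref{lem:error}}
\label{app:error}
Let $I_j(a)$ indicate that device $(j,a)$ responds. Put $q_j=\mathbb E_aI_j(a)$ and $u_j=q_j-q$, so that $\sum_ju_j=0$. By (\ref{encode}) and (\ref{decode}), $\hat{\mathbf g}=\gamma\sum_k\mathbf M_k\mathbf g_k$, where
\begin{align}
\mathbf M_k=\frac1\kappa\sum_jI_j(a_j(k))\bPi_j.
\end{align}
Its average over $k$ is $\bar{\mathbf M}=q\mathbf I+\kappa^{-1}\sum_ju_j\bPi_j$. From (\ref{frame}) and $\sum_ju_j=0$, we get $\tr\bar{\mathbf M}=qw$ and
\begin{align}
\label{mean}
\frac{\|\bar{\mathbf M}\|_F^2}w=q^2+\frac{\rho-c}{\kappa^2}\sum_ju_j^2.
\end{align}
Applying (\ref{balanced}) to each entry of the zero-mean functions $(I_j(a)-q_j)\bPi_j$ gives
\begin{align}
\label{variance}
\frac{\mathbb E_k\|\mathbf M_k-\bar{\mathbf M}\|_F^2}w
&\le\frac{(1+\eta)\rho}{\kappa^2}\sum_jq_j(1-q_j)\nonumber\\
&=\frac{(1+\eta)\rho}{\kappa^2}\Big(dq(1-q)-\sum_ju_j^2\Big).
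\end{align}
In the sum of (\ref{mean}) and (\ref{variance}), the coefficient of $\sum_ju_j^2$ is $-(c+\eta\rho)/\kappa^2\le0$. Concentrating the stragglers in a few groups therefore cannot raise the bound, and
\begin{align}
\frac{\mathbb E_k\|\mathbf M_k\|_F^2}w\le q^2+(1+\eta)\frac{q(1-q)}\kappa=q^2(1+\bar\chi).
\end{align}
Consequently,
\begin{align}
\frac{\mathbb E_k\|\mathbf I-\gamma\mathbf M_k\|_F^2}w\le1-2\gamma q+\gamma^2q^2(1+\bar\chi)=\frac{\bar\chi}{1+\bar\chi}.
\end{align}
The last claim follows from $(1-q)/q=(s+dh-n)/(n-s)$ and $dh-n\le d-1$.

\section{Proof of Lemma \ref{lem:step}}
\label{app:step}
We bound the damage from losing a subset in terms of its leverage score, and then average over the subsets. Finding a good greedy step by averaging against a trace identity is a familiar device in matrix subset selection \cite{dehoog,bss}. Here it is combined with the load constraint, which limits the average cost of a step.

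Let $\mathbf P\in\mathbb R^{mw\times mw}$ be the orthogonal projection onto the span of all rows of the matrices $[\mathbf B_{i,1},\dots,\mathbf B_{i,m}]$, $i\in\R$. Its rank is at most $r\rho w$. Define $\mathbf P_k$ in the same way for $\R\setminus\mathcal H_k$, and put $F_k=F(\R\setminus\mathcal H_k)$. Let $\mathbf E_k\in\mathbb R^{w\times mw}$ have $\mathbf I/\sqrt w$ as its $k$-th block and zeros elsewhere, and let $\mathbf T=m^{-1/2}\sum_k\mathbf E_k$. The $\mathbf E_k$ are orthonormal in the Frobenius inner product. Solving (\ref{error}) row by row gives $e(\R)=\|\mathbf T-\mathbf T\mathbf P\|_F^2$. Hence
\begin{align}
\|\mathbf T\mathbf P\|_F^2=\frac1F,\qquad\|\mathbf T\mathbf P_k\|_F^2=\frac1{F_k}.
\end{align}

Define
\begin{align}
\tau_k=\|\mathbf E_k\mathbf P\|_F^2,\qquad\beta_k=F\sqrt m\,\langle\mathbf E_k,\mathbf T\mathbf P\rangle,
\end{align}
and $V=\mathbb E_k\beta_k^2$. These quantities satisfy
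\begin{align}
\label{facts}
\sum_k\tau_k=\frac{\tr\mathbf P}w\le r\rho,\qquad\mathbb E_k\beta_k=1,\qquad V\le F.
\end{align}
The second relation follows from $\langle\mathbf T,\mathbf T\mathbf P\rangle=1/F$, and the third is Bessel's inequality. If $d_k=0$, then $\mathbf E_k\mathbf P=\mathbf 0$ and $\beta_k=0$. The load constraint gives $\sum_kd_k\le rdm/n$. By the Cauchy--Schwarz inequality,
\begin{align}
\label{load}
\frac1m\sum_{k:\,d_k\ge1}\beta_k^2\,\frac r{d_k}\ge\frac rm\cdot\frac{(\sum_k\beta_k)^2}{\sum_kd_k}\ge\frac nd.
\end{align}

No device of $\R\setminus\mathcal H_k$ holds subset $k$, so $\mathbf E_k\mathbf P_k=\mathbf 0$. The range of $\mathbf P_k$ lies in that of $\mathbf P$, so $\mathbf P-\mathbf P_k$ is an orthogonal projection and
\begin{align}
\langle\mathbf E_k,\mathbf T\mathbf P\rangle=\langle\mathbf E_k\mathbf P,\mathbf T(\mathbf P-\mathbf P_k)\rangle.
\end{align}
A second application of the Cauchy--Schwarz inequality gives
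\begin{align}
\label{damage}
\frac{\beta_k^2}{mF^2}\le\tau_k\Big(\frac1F-\frac1{F_k}\Big).
\end{align}

Let $\mathcal K=\{k:1\le d_k\le b\}$, and suppose that (\ref{step}) fails for every $k\in\mathcal K$. For these $k$ we have $d_k<r$, because $F(\emptyset)=\infty$, and
\begin{align}
F_k<F+\delta_k,\qquad\delta_k=\frac{\lambda d_k}{r(r-d_k)}.
\end{align}
Thus $1/F-1/F_k<\delta_k/(F(F+\delta_k))$, and (\ref{damage}) yields
\begin{align}
\tau_k\ge\frac{\beta_k^2}m\Big(\frac1{\delta_k}+\frac1F\Big),\qquad k\in\mathcal K,
\end{align}
with strict inequality if $\beta_k\ne0$. We sum over $\mathcal K$, multiply by $\lambda/r$ and use (\ref{facts}) to obtain
\begin{align}
\label{sum}
\lambda\rho>\frac1m\sum_{k\in\mathcal K}\beta_k^2\Big(\frac r{d_k}-1+\frac\lambda{rF}\Big).
\end{align}
The inequality is also strict if all $\beta_k$ with $k\in\mathcal K$ vanish, since $\lambda\rho>0$.

Under condition (a), $\mathcal K$ contains every $k$ with $d_k\ge1$. Then (\ref{load}) and (\ref{sum}) give
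\begin{align}
\lambda\rho>\frac nd-V+\frac{\lambda V}{rF}.
\end{align}
The right side is affine in $V\in[0,F]$. By (a), it is at least $\lambda\rho$ both at $V=0$ and at $V=F$. This is a contradiction.

Under condition (b), we drop the term $\lambda/(rF)$ from (\ref{sum}). Each $k$ with $d_k>b$ contributes at most $\beta_k^2r/(mb)$ to the left side of (\ref{load}). Since $r/b\ge1$ and $V\le F$,
\begin{align}
\lambda\rho&>\frac nd-\frac r{mb}\sum_{k:\,d_k>b}\beta_k^2-\frac1m\sum_{k\in\mathcal K}\beta_k^2
\ge\frac nd-\frac{Fr}b.
\end{align}
This contradicts (b) and completes the proof.

\end{document}
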